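# Consistent Reconstruction in Overdetermined Inverse Problems Over Probability Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data distribution with mass outside the range of a forward map can only be fitted approximately by a pushforward. Li, Oprea, Wang and Yang showed that the best fit is a conditional of the data for a $\phi$-divergence, and a marginal for a Wasserstein distance. We ask which reconstructions are *consistent*: fitting a model and then a submodel should give the same result as fitting the submodel directly. We determine all consistent rules that treat samples one at a time and commute with the similarities of the data space $\mathbb R^n$. For linear forward maps and $n\ge3$, they form a single family indexed by $a\in[0,\infty]\setminus\{1,\dots,n-1\}$, and its two endpoints are the conditional and the marginal. In between, each sample is projected and then displaced by a Student vector proportional to its residual. For nonlinear forward maps with solid ranges, the consistent rules are conditioning and the hitting distributions of the isotropic $a$-stable processes, $0<a\le2$. Neither classification assumes any continuity or moment condition.

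## 1. Introduction

In many inverse problems the unknown is a probability distribution. One is given a forward map $\mathcal G:\Theta\to\mathbb R^n$ with range $\mathcal R$ and data $\rho_y\in\mathcal P(\mathbb R^n)$, and seeks $\rho_x$ with $\mathcal G_\#\rho_x\approx\rho_y$. The problem is overdetermined when $\rho_y$ has mass outside $\mathcal R$. Li, Oprea, Wang and Yang [1] study this case through

$$\rho_x^*=\arg\min_{\rho_x}\mathcal D(\mathcal G_\#\rho_x,\rho_y).\tag{1.1}$$

The fitted data $\mathcal G_\#\rho_x^*$ depend on $\mathcal G$ only through its range, and we denote them by $\Pi_{\mathcal R}\rho_y$. By [1, §2], every $\phi$-divergence conditions $\rho_y$ on $\mathcal R$, and every Wasserstein distance moves each sample to a nearest point of $\mathcal R$.

Models are often narrowed in stages: a parameter is frozen, or a constraint is added, after the raw data have been replaced by their fit. This leads to our question:

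$$\text{For which rules is }\ \Pi_{\mathcal R'}\Pi_{\mathcal R}\,\rho_y=\Pi_{\mathcal R'}\,\rho_y\ \text{ whenever }\mathcal R'\subset\mathcal R\,?\tag{1.2}$$

We call such rules *consistent*. We look for them among all rules, variational or not, that share two features with the reconstructions of [1]:

- **Samplewise.** Up to normalization, $\Pi_{\mathcal R}$ is positive and linear. Each sample is moved, possibly at random, and given a weight.
- **Invariant.** The rule commutes with the similarities $y\mapsto\lambda Oy+v$, where $\lambda>0$ and $O$ is orthogonal. It has no preferred origin, axes or unit.

*In the linear case,* the conditional and the marginal are both consistent. We show that they are the endpoints of one family, and that there are no other consistent rules. For a range of codimension $k$, the rule of order $a$ sends a sample $y$ to

$$\mathsf P_{\mathcal R}\,y+\operatorname{dist}(y,\mathcal R)\,Z_{|a-k|},\qquad\text{with weight }\operatorname{dist}(y,\mathcal R)^{\min(a-k,0)}.\tag{1.3}$$

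Here $\mathsf P_{\mathcal R}$ is the orthogonal projection and $Z_\nu$ is a Student vector with $\nu$ degrees of freedom. In particular, the two reconstructions of [1] are the only consistent ones that do not create heavy tails.

*In the nonlinear case,* nearest-point projection is not consistent. Apart from conditioning, the only consistent rules run a stable process from each sample until it hits the range, and discard the samples that never do.

| Ranges | Admissible orders | $a=0$ | Intermediate $a$ | Largest $a$ |
|---|---|---|---|---|
| Linear (Theorem 2.3) | $[0,\infty]\setminus\{1,\dots,n-1\}$ | conditional | Student kernels | marginal |
| Nonlinear (Theorem 3.2) | $[0,2]$ | conditional | stable hitting laws | harmonic measure |

*Table 1. All consistent rules.*

Two limits of scope should be kept in mind.

- The nonlinear theorem concerns full-dimensional ranges, unbounded ones included. We do not treat curved ranges of lower dimension.
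- We relate the rules to (1.1) for $a>k$ in the linear case and for $a<n$ in the nonlinear case. For $0<a<k$, we do not claim that (1.3) minimizes a discrepancy.

Section 2 treats linear forward maps and Section 3 nonlinear ones. Each ends with examples.

### 1.1. Related work

The contrast between conditional and marginal was found for linear maps in [2] and in general in [1]. Basu and Kim [3] compare divergence and transport projections under an additional marginal constraint. Hu and Kang [4] study how conditioning depends on the representation of a nonlinear constraint. These works analyze given rules, whereas we determine the rules from their properties.

The axiomatic approach to inverse problems goes back to Shore and Johnson [5] and Csiszár [6], and (1.2) is a version of Csiszár's transitivity axiom. Their axioms concern linear constraints on the distribution and make no use of distances between data points.

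The kernels in (1.3) are known in other roles. In codimension one they include the Poisson kernels of Caffarelli and Silvestre [7], whose Bessel equation reappears below, and they are among the symmetry-breaking kernels of Kobayashi and Speh [8]. Our use of rotations adapts the Herschel–Maxwell derivation of the Gaussian law. To our knowledge, Theorem 2.3 is new.

The work closest to Theorem 3.2 is the construction of Markov processes from consistent hitting distributions [9, 10], together with the study of their symmetries [11]. That theory suggests the answer, but it starts from regular kernels or from a given process. Here regularity has to be proved, and conditioning shows that it can fail. We also use classical Riesz potential theory [12, 13, 14] and the walk on spheres, as in [15].

## 2. The Characterization of Consistent Rules for Linear Forward Maps

A *flat* is an affine subspace of $\mathbb R^n$ of dimension at least one, that is, the range of a nonconstant map $x\mapsto\mathsf Ax+v$. After a first fit the data lie on a flat, so a rule must act on data carried by any flat. As in [1, §2.3], we condition on flats of measure zero, and we take this to mean restricting the density and normalizing. The symbol $\propto$ denotes equality up to a positive constant.

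### 2.1. Reconstruction when $\mathcal R$ is a flat

**Definition 2.1.** A *rule for flats* assigns to each pair of flats $E\subsetneq F$ a nonzero positive linear map $T_{F,E}$ from the densities $C_c(F)$ to the finite signed measures on $E$. We require $T_{SF,SE}\circ S_\#\propto S_\#\circ T_{F,E}$ for every similarity $S$. The reconstruction of $\rho$ is $T_{F,E}\rho$, normalized, and proportional maps are identified.

By invariance we may assume $0\in E$. The constant $c(v)$ attached to a translation $v\in E$ is multiplicative in $v$. Conjugating by $-I$ gives $c(-v)=c(v)$, so $c(v)=1$.

The positive bilinear form $(\rho,f)\mapsto\int f\,d(T_{F,E}\rho)$ is given by a Radon measure on the pairs $(y,x)\in F\times E$. In the coordinates $(y-x,x)$ this measure is invariant under translations of $x$. Hence $T_{F,E}\rho$ has the density

$$T_{F,E}\rho(x)=\int_F\rho(x+z)\,\kappa_{F,E}(dz),\qquad x\in E,\tag{2.1}$$

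for a nonzero Radon measure $\kappa_{F,E}$. Since the outputs have finite mass, $\kappa_{F,E}$ is finite on the *tubes* $\{z:\operatorname{dist}(z,E)\le r\}$.

Formula (2.1) applies to any nonnegative density, in particular to the output of a first stage. Thus (1.2) takes the form

$$\kappa_{F,L}*\kappa_{L,E}\propto\kappa_{F,E}\qquad\text{for }E\subsetneq L\subsetneq F.\tag{2.2}$$

Allowing the constant in (2.2) to depend on the data would change nothing. By linearity, two data sets with nonproportional outputs share their constant, and translations supply such outputs.

To describe the solutions, let $m=\dim E$ and $k=\dim F-m$. For $\nu>0$, let $Z_\nu$ be the random vector in $E$ with density proportional to $(1+|x|^2)^{-(\nu+m)/2}$. It is a Gaussian scale mixture with characteristic function $\varphi_\nu(|\xi|)$, where

$$\varphi_\nu(\tau)=\frac1{\Gamma(\nu/2)}\int_0^\infty e^{-s-\tau^2/4s}s^{\nu/2-1}\,ds\ \propto\ \tau^{\nu/2}K_{\nu/2}(\tau).\tag{2.3}$$

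**Definition 2.2.** Let $\kappa^0_{F,E}=\delta_0$, and let $\kappa^\infty_{F,E}$ be Lebesgue measure on $F\cap E^\perp$. For $0<b<\infty$ with $b\ne k$, let

$$\kappa^b_{F,E}=\int_{F\cap E^\perp}|w|^{\min(b-k,0)}\operatorname{Law}\big(w+|w|Z_{|b-k|}\big)\,dw .$$

For $a\in[0,\infty]\setminus\{1,\dots,n-1\}$, the *rule of order $a$* uses $\kappa^b_{F,E}$ with $b=(a-\operatorname{codim}F)_+$.

Order $0$ is the conditional and order $\infty$ is the marginal. For $0<b<k$ the kernel is simply $\kappa^b_{F,E}\propto|z|^{b-\dim F}dz$. At $b=k$ this measure has infinite mass on tubes, which explains the excluded integers.

**Theorem 2.3.** *Let $n\ge3$. A rule for flats is consistent if and only if it is the rule of order $a$ for some $a\in[0,\infty]\setminus\{1,\dots,n-1\}$. The order is unique.*

The restriction $n\ge3$ is needed, since (2.2) is vacuous in the plane. For $0<a<\infty$ the reconstructions have power tails, so we obtain a converse to the dichotomy of [1].

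**Corollary 2.4.** *Let $n\ge3$. A consistent rule for flats that preserves bounded support is the conditional or the marginal.*

The proof of the theorem rests on two lemmas. The first shows that invariance alone leaves an infinite-dimensional family of rules.

**Lemma 2.5.** *The measure $\kappa_{F,E}$ is invariant under the orthogonal maps preserving $E$ and $F$. Suppose $k=1$, and let $\mathbf n$ be a unit normal to $E$ in $F$. Then either $\kappa_{F,E}\propto\delta_0$, or*

$$\kappa_{F,E}\propto\int_{\mathbb R}|t|^{\gamma-1}\operatorname{Law}(t\mathbf n+|t|Z)\,dt$$

*for some $\gamma>0$ and some random vector $Z$ in $E$ with orthogonally invariant law.*

The second lemma contains the rigidity. A flat of codimension two can be reached through a circle of intermediate flats, and all these routes must agree.

**Lemma 2.6.** *Let $E\subset L\subset F$ have consecutive dimensions, and assume (2.2). Then there is $b\in[0,\infty]\setminus\{1,2\}$ with $\kappa_{F,L}\propto\kappa^b_{F,L}$ and $\kappa_{L,E}\propto\kappa^{(b-1)_+}_{L,E}$.*

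We deduce the theorem first. We shall use the functions

$$\Psi_b(r,w)=\int_0^\infty e^{-sr^2-|w|^2/4s}\,s^{(b-k)/2-1}\,ds,\qquad b,r>0,\quad w\in\mathbb R^k .$$

They are integrable in $w$, and the Gaussian integral gives

$$\int_{\mathbb R^k}\Psi_b(r,w)e^{-i\eta\cdot w}\,dw\propto(r^2+|\eta|^2)^{-b/2}.\tag{2.4}$$

Substituting $s\to s/r^2$ when $b>k$, and $s\to|w|^2/4s$ when $b<k$, gives

$$r^{(b-k)_+}\Psi_b(r,w)\propto|w|^{\min(b-k,0)}\varphi_{|b-k|}(r|w|).\tag{2.5}$$

The constants depend only on $b$ and $k$. When $b=k$, the function $\Psi_b(1,w)$ diverges logarithmically at $w=0$.

*Proof of Theorem 2.3.* **Sufficiency.** Let $E\subsetneq L\subsetneq F$, and put $j=\dim F-\dim L$. We check that

$$\kappa^b_{F,L}*\kappa^{(b-j)_+}_{L,E}\propto\kappa^b_{F,E}\qquad(b\ne j,k).$$

This is clear for $b=0$ and $b=\infty$. If $0<b<j$, the second factor is $\delta_0$, and the other two measures are multiples of $|z|^{b-\dim F}dz$.

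Let $j<b<\infty$, and write $w_1\in F\cap L^\perp$ and $w_2\in L\cap E^\perp$. The first factor has weight one. The weight $|w_2|^{\min(b-k,0)}$ of the second has uniformly bounded integrals over unit balls. So the convolution is finite on tubes around $E$.

Take its Fourier transform along $E$ at a frequency $\xi\ne0$, and then transform in $w_2$. By (2.4) and (2.5), the result is a constant times

$$\varphi_{b-j}\big(|w_1|\,|(\xi,\eta_2)|\big)\;|\xi|^{(b-k)_+}\,|(\xi,\eta_2)|^{j-b}.$$

Transforming in $w_1$ gives a constant times $|\xi|^{(b-k)_+}|(\xi,\eta_1,\eta_2)|^{-b}$. This is also the transform of $\kappa^b_{F,E}$, so the two measures are proportional.

**Necessity.** Take subspaces $F_1\subset\dots\subset F_n=\mathbb R^n$ with $\dim F_d=d$, and apply Lemma 2.6 to each consecutive triple. Different values of $b$ give nonproportional kernels. Hence $\kappa_{F_d,F_{d-1}}\propto\kappa^{b_d}_{F_d,F_{d-1}}$ for unique numbers $b_2,\dots,b_n$, none equal to $1$, with $b_{d-1}=(b_d-1)_+$.

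Put $a=b_n$. Then $b_d=(a-n+d)_+$, so $a\notin\{1,\dots,n-1\}$. Invariance and (2.2) determine all the remaining kernels. ∎

*Proof of Lemma 2.5.* Write $\kappa=\kappa_{F,E}$, and fix a tube of positive mass. An orthogonal map preserving $E$ and $F$ preserves this tube, so its proportionality constant is $1$.

For dilations, $\kappa(\lambda A)=c(\lambda)\kappa(A)$. The function $c$ is multiplicative, and testing on the tube shows that it is nondecreasing. Thus $c(\lambda)=\lambda^\gamma$ with $\gamma\ge0$.

If $\gamma=0$, all tubes have the same mass. Then $\kappa$ is finite and dilation invariant, so it is a multiple of $\delta_0$. If $\gamma>0$, then $\kappa(E)=0$. Write $z=t\mathbf n+|t|x$ with $x\in E$. Homogeneity and the symmetry $t\to-t$ make $\kappa$ the product of $|t|^{\gamma-1}dt$ and a finite invariant measure in $x$. ∎

*Proof of Lemma 2.6.* Put $\kappa_1=\kappa_{F,L}$ and $\kappa_2=\kappa_{L,E}$. Use orthonormal coordinates $(x,t)$ on the plane $F\cap E^\perp$, with $L=\{t=0\}$. By (2.2) and Lemma 2.5, $\kappa_1*\kappa_2$ is finite on tubes around $E$ and invariant under the rotations of this plane.

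**Step 1: the case $\kappa_2\propto\delta_0$.** Here $\kappa_1$ is invariant under these rotations and under $O(L)$. Together they generate $O(F)$. A radial homogeneous Radon measure is a multiple of $\delta_0$ or of $|z|^{b-\dim F}dz$ with $b>0$. Finiteness on tubes around $L$ forces $b<1$, as required.

From now on, let $\kappa_2$ have parameters $(\gamma_2,W)$ in Lemma 2.5. Then $\kappa_1$ is not a multiple of $\delta_0$, because a rotation-invariant Radon measure carried by $L$ is carried by $E$. Let $\kappa_1$ have parameters $(\gamma_1,Z)$, and let $Z_0$ be the $x$-coordinate of $Z$.

**Step 2: $\gamma_1=1$.** The image of $\kappa_1*\kappa_2$ in the plane is locally finite, radial and homogeneous. So, for some $c\in(0,\infty)$,

$$|t|^{\gamma_1-1}\,\mathbb E\big|x-|t|Z_0\big|^{\gamma_2-1}=c\,(x^2+t^2)^{(\gamma_1+\gamma_2-2)/2}\quad\text{a.e.}$$

In particular, $\mathbb E|Z_0|^{\gamma_2-1}<\infty$ if $\gamma_2>1$. Integrate over $1\le x\le2$ and let $t\to0$. The integrated expectation has a finite positive limit by dominated convergence, and so does the right side. Hence $\gamma_1=1$.

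**Step 3: a differential identity.** Fix a unit vector $e\in E$ and set

$$f(x)=|x|^{\gamma_2-1}\,\mathbb E\cos(|x|\,e\cdot W),\qquad\varphi(\tau)=\mathbb E\cos(\tau Z_0).$$

Then $f$ is real and even, and $f(x)\sim|x|^{\gamma_2-1}$ at $0$. Up to a constant, the Fourier transform of $\kappa_1*\kappa_2$ along $E$ at the frequency $e$ is

$$U(x,t)=\mathbb E\big[e^{-i|t|e\cdot Z}f(x-|t|Z_0)\big].$$

This function is locally integrable and radial, so $(x\partial_t-t\partial_x)U=0$ in distributions.

If $Z=0$ almost surely, then $U=f(x)$, so $f$ is constant. Hence $\gamma_2=1$ and $W=0$, which is the case $b=\infty$. We may therefore assume that $\varphi$ is not constant.

For $\chi\in C_c^\infty(0,\infty)$, let $U_\chi(x)=\int\chi(t)U(x,t)\,dt$. The rotation identity gives $xU_{\chi'}+\partial_xU_{t\chi}=0$. Moreover, $U_\chi$ is the convolution of $f$ with a finite measure. By the isotropy of $Z$ in $L$, the Fourier transform of that measure is

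$$A_\chi(\eta)=\int\chi(t)\varphi(t\beta)\,dt=\frac1\beta\int\chi(\tau/\beta)\varphi(\tau)\,d\tau,\qquad\beta=\sqrt{1+\eta^2}.$$

The second expression shows that $A_\chi$ is smooth with bounded derivatives. We have $\widehat{U_\chi}=A_\chi\hat f$ as tempered distributions: truncate $f$ and pass to the limit, using the moment bound of Step 2. Therefore

$$\big(A_{\chi'}\hat f\big)'+\eta\,A_{t\chi}\,\hat f=0\quad\text{on }\mathbb R.\tag{2.6}$$

**Step 4: separation of variables.** Since $\varphi$ is not constant, for each $\eta$ there is $\chi$ with $A_{\chi'}(\eta)\neq0$. Near that point, (2.6) is a regular linear ODE for $A_{\chi'}\hat f$. Thus $\hat f$ is smooth, and its zero set is both open and closed. As $f\ne0$, the function $\hat f$ has no zeros.

For $\eta>0$ write $\hat f(\eta)=h(\beta)$. Since $\chi$ is arbitrary, (2.6) says that

$$\partial_\beta\big[\beta h(\beta)\varphi'(t\beta)\big]=t\beta\,h(\beta)\varphi(t\beta)$$

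as distributions in $t>0$. For each $\beta>1$, this reads

$$\tau\varphi''+(1-\nu)\varphi'-\tau\varphi=0\ \text{ on }(0,\infty),\qquad\nu=-\beta h'(\beta)/h(\beta).$$

Because $\varphi'\not\equiv0$, the real number $\nu$ does not depend on $\beta$. Hence $\hat f$ is a multiple of $(1+\eta^2)^{-\nu/2}$.

The solutions of the equation for $\varphi$ are $\tau^{\nu/2}(c_1K_{|\nu|/2}+c_2I_{|\nu|/2})$, in terms of modified Bessel functions. Boundedness at infinity gives $c_2=0$. Then $\varphi(0)=1$ forces $\nu>0$ and $\varphi=\varphi_\nu$. So $\kappa_1\propto\kappa^{\nu+1}_{F,L}$.

By (2.4) with $k=1$, the function $f$ is a multiple of $\Psi_\nu(1,\cdot)$. The value $\nu=1$ is impossible, since $f$ behaves like a power at $0$. For $\nu\ne1$, formula (2.5) gives $\gamma_2=\min(\nu,1)$ and shows that $W$ has the law of $Z_{|\nu-1|}$. So $\kappa_2\propto\kappa^\nu_{L,E}$, and the lemma holds with $b=\nu+1$. ∎

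### 2.2. Reconstruction when $\mathcal D$ is a Riesz discrepancy

The intermediate rules come from a third class of discrepancies. For $\varepsilon\ge0$, put

$$\|\sigma\|_{a,\varepsilon}^2=\int_{\mathbb R^n}|\hat\sigma(\zeta)|^2(\varepsilon^2+|\zeta|^2)^{-a/2}\,d\zeta,\qquad\|\sigma\|_a=\|\sigma\|_{a,0}.$$

These are the maximum mean discrepancies of the Matérn kernels ($\varepsilon>0$) and the Riesz kernels ($\varepsilon=0$).

**Proposition 2.7.** *Let $E$ have codimension $k$, let $k<a<\infty$, and let $\rho_y\in C_c^\infty(\mathbb R^n)$ be a probability density. Let $\mu^*$ be its reconstruction by (1.3).*

1. *If $a<n+2$, then $\mu^*$ is the unique minimizer of $\|\mu-\rho_y\|_a$ over $\mathcal P(E)$.*
2. *For every $a>k$, the minimizer of $\|\mu-\rho_y\|_{a,\varepsilon}$ over finite measures on $E$ converges weakly to $\mu^*$ as $\varepsilon\downarrow0$.*

*Proof.* Write $\zeta=(\xi,\eta)\in E\times E^\perp$. For $\mu$ carried by $E$, the transform $\hat\mu$ depends only on $\xi$. For fixed $\xi\ne0$, the integral over $\eta$ is uniquely minimized when $\hat\mu(\xi)$ is the weighted mean of $\hat\rho_y(\xi,\cdot)$. By (2.4), (2.5) and Fourier inversion, that mean is

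$$\int e^{-i\xi\cdot y}\,\varphi_{a-k}\Big(\operatorname{dist}(y,E)\sqrt{\varepsilon^2+|\xi|^2}\Big)\,\rho_y(dy).$$

By (2.3), this is the transform of a positive measure. It equals $\hat\mu^*(\xi)$ at $\varepsilon=0$ and is continuous in $\varepsilon$.

Uniqueness requires only that the minimum be finite. Any smooth compactly supported density on $E$ shows this. The integral converges at infinity because $a>k$. It converges at the origin if $\varepsilon>0$, and also if $a<n+2$, since $|\hat\mu-\hat\rho_y|\le C|\zeta|$. ∎

### 2.3. Examples

#### 2.3.1. The energy distance

For $a=n+1$, the quantity $\|\mu-\rho_y\|_a^2$ is a multiple of the energy distance [16], and the proof above applies to any compactly supported data. Let $\mathsf A\in\mathbb R^{n\times m}$ have rank $m<n$, and let $Y\sim\rho_y$. The solution of (1.1) is then

$$\rho_x^*=\operatorname{Law}\Big(\mathsf A^\dagger Y+|Y-\mathsf A\mathsf A^\dagger Y|\;\mathsf A^\dagger Z_{m+1}\Big),$$

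where $Z_{m+1}$ lies in the range of $\mathsf A$ and is independent of $Y$. The first term alone gives the Wasserstein solution of [1]. The second turns the residual into spread of the parameter.

#### 2.3.2. The two endpoints

As $a\to\infty$, we have $Z_{a-k}\to0$ in probability, and (1.3) tends to the marginal. As $a\to0$, the weights $a|w|^{a-k}dw$ concentrate at $w=0$, while the laws of $Z_{k-a}$ remain tight. So (1.3) tends to the conditional for every $\rho_y\in C_c$ that does not vanish identically on the range.

## 3. The Characterization of Consistent Rules for Nonlinear Forward Maps

A nonempty closed set $R\subset\mathbb R^n$ is *solid* if each of its points is the vertex of a truncated open cone contained in $R$. Half-spaces, unions of cubes from a grid, and complements of bounded open convex sets are solid. If $\mathcal G_0$ has closed range and $\varepsilon>0$, then the model with bounded error $\mathcal G(x,e)=\mathcal G_0(x)+e$, $|e|\le\varepsilon$, has solid range.

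### 3.1. Reconstruction when $\mathcal R$ is solid

**Definition 3.1.** A *rule for solid ranges* assigns to each solid $R$ a Borel kernel $H_R(y,dz)$ from $\mathbb R^n$ to $R$, of mass at most one. We require $H_R(y,\cdot)=\delta_y$ for $y\in R$, and $H_{SR}(Sy,\cdot)=S_\#H_R(y,\cdot)$ for every similarity $S$. The reconstruction is $\rho_yH_R$, normalized. The rule is *consistent* if

$$H_RH_{R'}=H_{R'}\qquad\text{whenever }R'\subset R.\tag{3.1}$$

No constant appears in (3.1), because samples in $R'$ have weight one on both sides. Conditioning is the rule with $H_R(y,\cdot)=0$ for $y\notin R$.

For $0<a\le2$, let $X$ be the isotropic $a$-stable process. Put $\tau_R=\inf\{t\ge0:X_t\in R\}$ and

$$H^a_R(y,A)=\mathbb P^y(\tau_R<\infty,\ X_{\tau_R}\in A).$$

**Theorem 3.2.** *Let $n\ge2$. A rule for solid ranges is consistent if and only if it is conditioning or $H^a$ for some $a\in(0,2]$.*

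So every consistent rule other than conditioning moves samples at random. For $n\ge3$, every consistent rule discards part of the data for some ranges.

For $a<n$ and $\|\rho_y\|_a<\infty$, the measure $\rho_yH^a_R$ is the Riesz balayage of $\rho_y$. This is the positive measure on $R$ nearest to $\rho_y$ in $\|\cdot\|_a$ [12, 13]. Hence the rule $H^a$ solves (1.1) with $\mathcal D(\mu,\rho_y)=\min_{\lambda\ge0}\|\lambda\mu-\rho_y\|_a$.

We use the following classical facts about $X$ [12, 13, 14].

- **(F1)** $X$ is strong Markov and quasi-left-continuous. Started at the vertex of an open cone, it enters the cone immediately. Almost surely it does not visit a given affine subspace of codimension two at a positive time.
- **(F2)** For a ball $B$ and $f\in C_c(\mathbb R^n)$, the function $v=H^a_{B^c}f$ is continuous, and $(-\Delta)^{a/2}v=0$ in $B$ in distributions. The exit law from $B$ is continuous in total variation as the starting point varies in $B$.
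- **(F3)** A cube is hit with positive probability from every point. If $a=n=2$, this probability is one. If $a<n$, it tends to zero as the starting point tends to infinity.

Fix a consistent rule, and let $P_r=H_{B(0,r)^c}(0,\cdot)$. These measures are radial, and are dilates of $P_1$. By (3.1), for every bounded Borel $f$, the function $u=H_Rf$ satisfies

$$u(y)=\int u(y+z)\,P_r(dz)\qquad\text{if }B(y,r)\cap R=\emptyset.\tag{3.2}$$

Also $H_{R'}1\le H_R1$ when $R'\subset R$.

The proof uses three lemmas. The first obtains boundary regularity from scaling.

**Lemma 3.3.** *Suppose the rule is not conditioning, and let $D$ be bounded, open and convex. Then $H_{D^c}(y,\cdot)$ is a probability measure, and it converges weakly to $\delta_{y_0}$ as $y\to y_0\in\partial D$.*

**Lemma 3.4.** *If the rule is not conditioning, then $P_r=H^a_{B(0,r)^c}(0,\cdot)$ for some $a\in(0,2]$.*

**Lemma 3.5.** *For this $a$, we have $H_R=H^a_R$ whenever $R$ is a finite union of closed cubes from a grid.*

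*Proof of Theorem 3.2.* Conditioning is clearly consistent. The rule $H^a$ is invariant by isotropy and self-similarity, and consistent by the strong Markov property.

Conversely, suppose the rule is not conditioning, and let $R$ be solid. Exhaust its interior by an increasing sequence $R_j$ of finite unions of closed dyadic cubes. By (F1), $\tau_{R_j}\downarrow\tau_R$ almost surely. For bounded continuous $f$, right continuity of paths gives $H^a_{R_j}f\to H^a_Rf$, pointwise and boundedly.

By Lemma 3.5 and (3.1), $H_RH^a_{R_j}f=H^a_{R_j}f$. Passing to the limit, and using $H^a_Rf=f$ on $R$, we obtain $H_Rf=H^a_Rf$. ∎

*Proof of Lemma 3.3.* **Balls.** Let $q$ be the common mass of the $P_r$. Put $B=B(0,1)$ and $u=H_{B^c}1$. By (3.2), $u\le q$ on $B$. Hence, for $r\le1$,

$$q=u(0)=\int u\,dP_r\le q-(1-q)P_r(B).$$

Letting $r\to0$ gives $q(1-q)=0$. If $q=0$, then (3.2) shows that the rule is conditioning. So $q=1$, and by monotonicity $H_R1\equiv1$ whenever $R^c$ is bounded.

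**Half-spaces.** By invariance, $H_\Lambda1(y)$ takes a single value $q'$ for all closed half-spaces $\Lambda$ and all $y\notin\Lambda$. Take a point $y$ in an open cube $Q$. The set $Q^c$ is a finite union of half-spaces, so one of them has $\theta=H_{Q^c}(y,\Lambda)>0$. Then (3.1) gives $q'=\theta+(1-\theta)q'$, so $q'=1$.

Let $0\in\partial\Lambda$. For $y\notin\Lambda$, invariance now gives

$$H_\Lambda(y,\cdot)=\operatorname{Law}\big(\mathsf P_\Lambda y+\operatorname{dist}(y,\Lambda)V\big),$$

where the law of $V$ is invariant under the orthogonal maps of $\partial\Lambda$.

The vector $V$ is not almost surely zero. Otherwise $H_\Lambda$ would fix $\cos(\xi\cdot y)$ for every $\xi\in\partial\Lambda$. Then (3.2) and isotropy would give $\hat P_1\equiv1$, although $P_1$ is carried by $B^c$.

**A barrier.** Let $h=H_\Lambda(e^{-|\cdot|})$. The formula above shows that $h$ is continuous and $h(0)=1$. It also shows that $h(y)<1$ for $y\ne0$. Indeed, equality would force $V$ to be a constant vector in $\partial\Lambda$, and hence zero by symmetry. By scaling, $h(y)\le h(y/|y|)$ for $|y|\ge1$. So $1-h$ is bounded away from zero outside every neighborhood of $0$.

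Translate so that $y_0=0$, and choose a supporting half-space $\Lambda\subset D^c$. By (3.1),

$$\int(1-h)\,dH_{D^c}(y,\cdot)=1-h(y)\longrightarrow0\qquad\text{as }y\to0.$$

This proves the convergence. ∎

*Proof of Lemma 3.4.* Write $\psi(|\xi|)=1-\hat P_1(\xi)$. This function is continuous, and positive on $(0,\infty)$ because $P_1$ is radial and $n\ge2$.

For $0<\varepsilon\le\delta<1$, run a random walk from $0$ with step law $P_\varepsilon$ until it leaves $B(0,1-\delta)$. Let $\pi$ be its exit law. Let $g$ be its expected occupation measure before the exit, and $M<\infty$ the mass of $g$. By (3.2) and by telescoping,

$$\pi H_{B^c}=P_1,\qquad\pi-\delta_0=g*(P_\varepsilon-\delta_0).\tag{3.3}$$

Since $g$ is symmetric and carried by $B$,

$$1-\hat\pi(\xi)=\psi(\varepsilon|\xi|)\,\hat g(\xi),\qquad M(1-|\xi|^2/2)\le\hat g(\xi)\le M.\tag{3.4}$$

**The exponent.** Take $\delta=\varepsilon\to0$. By Lemma 3.3 and (3.3), $\hat\pi(\xi)\to\hat P_1(\xi)$. So, for $0<t\le1$, every limit point of $M\psi(\varepsilon t)$ lies in $[\psi(t),e^{t^2}\psi(t)]$.

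Fix $0<\lambda\le1$. It follows that every limit point of $\psi(\lambda s)/\psi(s)$ as $s\to0$ is within a factor $e^{t^2}$ of $\psi(\lambda t)/\psi(t)$. Since $t$ is arbitrary, the limit $\ell(\lambda)\in(0,\infty)$ exists, and

$$\left|\log\frac{\psi(\lambda t)}{\ell(\lambda)\psi(t)}\right|\le t^2\qquad(0<\lambda,t\le1).$$

The function $\ell$ is measurable and multiplicative, so $\ell(\lambda)=\lambda^a$. The last display then says that $\log(\psi(t)/t^a)$ is Cauchy as $t\to0$. Thus $\psi(t)\sim ct^a$ with $c>0$. Finally, $\psi(0)=0$ gives $a>0$, and $\psi(2t)\le4\psi(t)$ gives $a\le2$.

**The exit law.** Let $f\in C_c(\mathbb R^n)$, $u=H_{B^c}f$ and $v=H^a_{B^c}f$. Let $v_\delta\in C_c^\infty$ be a mollification of $v$ at radius $\delta$. Fix $\delta$ and let $\varepsilon\to0$. By Fourier inversion,

$$\varepsilon^{-a}(P_\varepsilon*v_\delta-v_\delta)\to-c(-\Delta)^{a/2}v_\delta\quad\text{uniformly}.$$

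The limit vanishes on $B(0,1-\delta)$ by (F2). Also $M\le4/\psi(\varepsilon)=O(\varepsilon^{-a})$, by (3.4) with $|\xi|=1$.

Hence (3.3) gives $\int v_\delta\,d\pi\to v_\delta(0)$, while $\int u\,d\pi=u(0)$. Therefore

$$|u(0)-v_\delta(0)|\le\sup_{|y|\ge1-\delta}|u(y)-v_\delta(y)|.$$

The right side tends to zero with $\delta$, by Lemma 3.3 and (F2). So $u(0)=v(0)$. ∎

*Proof of Lemma 3.5.* Let $R$ be any nonempty union, possibly infinite, of closed cubes from a grid. Let $f$ be bounded and continuous on $R$, and put $u=H_Rf$.

**Step 1: continuity.** Averaging (3.2) over $r$ writes $u$, locally on $R^c$, as the convolution of a bounded function with an integrable one. So $u$ is continuous on $R^c$. On $R$ it equals $f$.

Let $y_0\in\partial R$ lie outside the codimension-two faces of the grid. For small $r$, the set $D=B(y_0,r)\setminus R$ is an open half-ball. Since $u=H_{D^c}u$, Lemma 3.3 shows that $u$ is continuous at $y_0$.

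**Step 2: the rule is $H^a$ up to a term from infinity.** Let $y\in\Omega=B(0,r)\setminus R$, and start $X$ at $y$. Observe $X$ at its successive exits from the largest ball in $\Omega$ centered at the last observed position. By (3.2) and Lemma 3.4, the observed values of $u$ form a bounded martingale.

By quasi-left-continuity, the observed positions converge to the position of $X$ at the limit of the observation times. Each step is at least the distance to $\Omega^c$, so this is the exit position from $\Omega$. By (F1) and Step 1, $u$ is almost surely continuous there. Writing $\sigma_r$ for the exit time from $B(0,r)$, we get

$$u(y)=\mathbb E^y[f(X_{\tau_R});\tau_R\le\sigma_r]+\mathbb E^y[u(X_{\sigma_r});\sigma_r<\tau_R].$$

As $r\to\infty$, the first term tends to $H^a_Rf(y)$. Put $p_R(y)=\mathbb P^y(\tau_R=\infty)$. We claim that the second term is $p_R(y)\int u\,dP_r+o(1)$.

To see this, replace its event by $\{\tau_R>s\}$. The error is at most $\|f\|_\infty\mathbb P^y(s<\tau_R<\infty)+o(1)$. Now apply the Markov property at time $s$. By (F2) and scaling, the exit law from $B(0,r)$ started at any fixed point differs from $P_r$ by $o(1)$ in total variation. Letting $s\to\infty$ proves the claim.

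Thus $H_R=H^a_R$ if $p_R\equiv0$, which settles the case $a=n=2$. If $p_R\not\equiv0$, there is a finite positive measure $e_R$ on $R$ such that

$$H_R(y,\cdot)=H^a_R(y,\cdot)+p_R(y)\,e_R,\qquad\int f\,de_R=\lim_{r\to\infty}\int H_Rf\,dP_r.\tag{3.5}$$

**Step 3: nothing returns from infinity.** Let $a<n$, and let $Q_0$ be any closed cube. By (F3), there are disjoint grid translates $Q_0,Q_1,Q_2,\dots$ tending to infinity whose union $R$ has $p_R\not\equiv0$.

Put $R_j=Q_0\cup Q_j$ and $f_j=1_{Q_0}-1_{Q_j}$. The point reflection exchanging the two cubes preserves $e_{R_j}$, by the first formula in (3.5). Hence $\int f_j\,de_{R_j}=0$ and $H_{R_j}f_j=H^a_{R_j}f_j$. This function is continuous on $R$ by Step 1. So (3.1) and the second formula in (3.5) give

$$0=\int f_j\,de_{R_j}=\int H^a_{R_j}f_j\,de_R.$$

As $j\to\infty$, the last integrand converges boundedly to $H^a_{Q_0}1>0$, by (F3). Therefore $e_R=0$.

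Finally, let $R'$ be a finite union of cubes from a grid, and choose $Q_0\supset R'$. Since $H_{R'}1\le H_R1$, formula (3.5) gives $e_{R'}=0$. ∎

### 3.2. Examples

#### 3.2.1. Nearest-point projection is not consistent

Let $R'$ be the unit disc, $R=\{y_1\le1\}$, and $\rho_y=\delta_{(2,1)}$. The direct Wasserstein fit on $R'$ is the point $(2,1)/\sqrt5$. The fit obtained through $R$ is $(1,1)/\sqrt2$.

#### 3.2.2. The disc with a ring of outliers

In the nonlinear example of [1, §2.3], the range is the unit disc. Half of the data are uniform on the disc, and half are uniform on the circle of radius $2$. For $0<a<2$, Riesz's formula [14] gives

$$H^a_R(y,dz)=\frac{\sin(\pi a/2)}{\pi^2}\left(\frac{|y|^2-1}{1-|z|^2}\right)^{a/2}\frac{dz}{|y-z|^2},\qquad|z|<1<|y|.$$

The mean of $|y-z|^{-2}$ over $|y|=2$ is $1/(4-|z|^2)$. So the reconstructed density is proportional to

$$1+\frac{\sin(\pi a/2)}{\pi}\left(\frac{3}{1-|z|^2}\right)^{a/2}\frac1{4-|z|^2}.$$

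As $a\to0$, this tends to the uniform law, which is the $\phi$-divergence solution. As $a\to2$, half of the mass concentrates on the unit circle, which in this symmetric example is the Wasserstein solution.

#### 3.2.3. The role of unbounded ranges

If only compact ranges are admitted, there are further consistent rules. One of them replaces every off-range sample by a uniform point of the range. We have not classified the rules in that smaller setting.
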